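# A Short Proof of Asymptotic Normality for Within-Group Series Estimators, with a Correction on Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee (2005) states that the within-group series estimator of a nonlinear panel autoregression is asymptotically normal, with an explicit bias, when the two panel dimensions grow proportionally. We give a short proof with his restrictions on the number of series terms unchanged. We make explicit two conditions that his argument uses but his statement omits. The approximation bound must hold at every observation, so that the regression function vanishes wherever the basis is trimmed, and the basis must not degenerate at the evaluation point. Without the first condition the statement is false. The proof uses one elementary variance inequality and the martingale central limit theorem. It needs neither mixing theory nor a bound on the fixed effects. When the regression function does not vanish on the trimmed region and the fixed effects are bounded, we identify the missing term and prove asymptotic normality of an estimator that discards the trimmed observations.

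*Key words and phrases:* Series estimation, dynamic panel, fixed effects, asymptotic normality, variance contraction, trimming.

*JEL classifications:* C14, C23

## 1 Introduction

Removing individual means from a dynamic panel biases least squares (Nickell, 1981). When the number of individuals $N$ and the number of periods $T$ are proportional, this bias shifts the center of the limit distribution (Hahn and Kuersteiner, 2002; Alvarez and Arellano, 2003). The main theorem of Lee (2005, Theorem 3.2) describes the same phenomenon for a series regression with a growing number $K$ of terms. His derivation passes through four propositions on ergodicity and mixing, ten lemmas, and a three-stage replacement of population matrices by sample matrices. This paper gives a proof with a single lemma.

Several studies treat neighboring problems. Galvao and Kato (2014) expand the within-group estimator with a fixed number of regressors, assuming mixing uniformly in the fixed effects. Su and Zhang (2013) study sieve estimation with interactive effects through an expansion of the quasi-likelihood. For a single time series, Chen and Christensen (2015) control the series design matrix by an exponential inequality for $\beta$-mixing random matrices. A revision of Lee's paper appeared as Lee (2014). We have not consulted its text, and our comments concern only the 2005 version.

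That version needs a correction before it can be proved. Its basis is set to zero outside a compact set, and its approximation bound is assumed on that set only. The proofs of its Lemmas A1.5 and A1.8 nevertheless apply the bound to every observation, and Example 3.4 below shows that the printed theorem is false. We therefore assume the bound in the form in which it is used. We also state the nondegeneracy of the basis at the evaluation point, which is used without comment after Lee's equation (a9). Under these conditions, Theorem 3.2 gives the entire conclusion, including the version with estimated variance.

Two observations make the proof short. First, a function that is uniformly approximated by a bounded basis is itself bounded. Any two transition densities of the autoregression then overlap by an amount that does not depend on the fixed effect, and so conditional expectation contracts variances. This replaces all of the mixing theory. Second, the estimate at one point is one linear functional of the coefficients, so a sharp bound on the design matrix is needed in one direction only. A second-moment calculation provides it under Lee's condition $\zeta_0^4(K)K^2/NT\to0$.[^1]

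The ingredients have precedents. The normalization of the basis and the treatment of the approximation error follow Newey (1997). Splitting the score into a martingale and a product of individual means is standard in the panel papers cited above. That overlap implies variance contraction is known from the theory of Dobrushin's (1956) coefficient; see Cohen et al. (1993) and Polyanskiy and Wu (2016). We prove the version we need directly. The extensions also use arguments of Hairer and Mattingly (2011) and Ibragimov (1962).

Section 2 sets out the model, and Section 3 states the main results. Section 4 treats, for bounded fixed effects, regression functions that do not vanish on the trimmed region. Section 5 concludes. Appendix A contains the whole proof of the main theorem, and Appendix B proves the extensions.

We write $\|B\|=(tr(B'B))^{1/2}$ for vectors and matrices, and $n=NT$. For any array $w_{i,t}$, we let $\bar w_i=T^{-1}\sum_{t=1}^Tw_{i,t}$ and $w^0_{i,t}=w_{i,t}-\bar w_i$. The letter $C$ denotes finite constants that do not depend on $i$, $K$, $N$ or $T$.

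[^1]: This also closes a gap in Step 2 of Lee's proof, where a normalized score with mean square $\sigma^2K$ is treated as $O_p(\sqrt{K/NT})$. With the correct order, the bound used there would require $\zeta_0^4(K)K^3/NT\to0$.

## 2 Model

We observe $y_{i,0},\dots,y_{i,T}$ for $i=1,\dots,N$, where

$$y_{i,t}=m(y_{i,t-1})+\mu_i+u_{i,t} \tag{1}$$

and $m$ is a Borel function. As in Lee (2005, Section 2), all probabilities and moments are conditional on the fixed effects $\{\mu_i\}$, and individuals are independent. Remark 3.3 discusses unconditional moments.

**Assumption E1** *The errors $u_{i,t}$, $t\ge1$, are i.i.d. and independent of the fixed effects and initial values. They have mean zero, variance $\sigma^2$, a finite fourth moment, and a Lebesgue density $f$ that is positive almost everywhere.*

**Assumption E2** *(i) There are constants $c_0<\infty$ and $0<c_1<1$ such that $|m(x)|\le c_0+c_1|x|$ for all $x$. (ii) Each $y_{i,0}$ has an invariant law $\pi_i$ of the transition kernel $P_i$ defined by (1).*

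Assumption E2(i) is equivalent to Lee's stability condition on $\mu_i+m$. Assumption E1 is slightly weaker than his, which asks for a moment of order greater than four.

## 3 Within-Group Series Estimation

### 3.1 Within-group estimator

Let $\mathcal Y_c$ be a compact set, and let $\lambda(x)=\mathbf 1\{x\in\mathcal Y_c\}$. In this section we also allow $\mathcal Y_c=\mathbb R$, which means no trimming. Given a vector $q_K$ of $K$ Borel basis functions, put $g_K=\lambda q_K$ and $g_{i,t}=g_K(y_{i,t-1})$. Lee's estimator is

$$\widehat m(y)=g_K(y)'\widehat\theta_K,\qquad \widehat\theta_K=\Big(\sum_{i,t}g^0_{i,t}g^{0\prime}_{i,t}\Big)^{-}\sum_{i,t}g^0_{i,t}y^0_{i,t}, \tag{2}$$

where $(\cdot)^-$ is a generalized inverse.

### 3.2 Regularity conditions

Define

$$\Gamma_{K,i}=var\big(g_K(y_{i,0})\big),\qquad \Phi_{K,i}=\sum_{j=0}^\infty cov\big(g_K(y_{i,t+j}),u_{i,t}\big).$$

Let $\Gamma_K$ and $\Phi_K$ be their averages over $i\le N$. Lee suppresses the index $i$. The averages agree with his quantities when these moments are common to all individuals, and they also allow the moments to differ.

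**Assumption NT** *$N,T\to\infty$ and $N/T\to\kappa\in(0,\infty)$.*

**Assumption W1** *(i) The eigenvalues of $\Gamma_K$ lie in a fixed compact subset of $(0,\infty)$. (ii) Every coordinate of $g_K$ is bounded in absolute value by $\zeta_0(K)$, where $K=K(N,T)\to\infty$ and $\zeta_0^4(K)K^2/NT\to0$.*

**Assumption W2** *For some $\delta>0$ and vectors $\theta_K$, $\sup_{x\in\mathcal Y_c}|m(x)-g_K(x)'\theta_K|=O(K^{-\delta})$.*

These three conditions are Lee's. His proof also uses the bound in W2 at observations outside $\mathcal Y_c$. Since $g_K$ vanishes there, this amounts to the following condition, which is empty when there is no trimming.

**Assumption W3** *$m(x)=0$ for $x\notin\mathcal Y_c$.*

Assumptions W1–W3 imply that $m$ is bounded. They therefore exclude the linear autoregression, to which we return in Section 4.

### 3.3 Asymptotic properties

The first result is a by-product of the proof of the second. Under the conditions stated here, it removes the term $\zeta_0^2(K)K/NT$ from the rate in Lee's Theorem 3.1.

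**Theorem 3.1 (Convergence rate)** *Let Assumptions NT, E1, E2 and W1–W3 hold with $\mathcal Y_c$ compact, and let $\bar\pi=N^{-1}\sum_i\pi_i$. Then*

$$\int_{\mathcal Y_c}(\widehat m-m)^2\,d\bar\pi=O_p\big(K/NT+K^{-2\delta}\big).$$

**Theorem 3.2 (Asymptotic normality)** *Let Assumptions NT, E1, E2 and W1–W3 hold, and let $\sqrt{NT}K^{-\delta}\to0$. Fix $y\in\mathcal Y_c$ with $\liminf\|g_K(y)\|>0$. Then*

$$v^{-1/2}\Big(\widehat m(y)-m(y)+\frac1Tb_K(y)\Big)\to_d\mathcal N(0,1), \tag{3}$$

*where $v=\sigma^2g_K(y)'\Gamma_K^{-1}g_K(y)/NT$ and $b_K(y)=g_K(y)'\Gamma_K^{-1}\Phi_K$. The series defining $\Phi_K$ converges absolutely. The limit is unchanged if $\Gamma_K$ and $\sigma^2$ are replaced in $v$ by*[^2]

$$\widehat\Gamma_K=\frac1{NT}\sum_{i,t}g^0_{i,t}g^{0\prime}_{i,t},\qquad \widehat\sigma^2=\frac1{N(T-1)}\sum_{i,t}\big(y^0_{i,t}-g^{0\prime}_{i,t}\widehat\theta_K\big)^2.$$

[^2]: Lee dates the regressors in $\widehat\Gamma_K$ one period later. By stationarity the two matrices have the same law, so the proof covers both.

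Some condition on $g_K(y)$ is needed, since $v=0$ when $g_K(y)=0$. Ours holds automatically wherever $m(y)\ne0$. Indeed,

$$(g_K(y)'\theta_K)^2\le g_K(y)'\Gamma_K^{-1}g_K(y)\cdot\theta_K'\Gamma_K\theta_K,$$

where the left side tends to $m(y)^2$ and $\theta_K'\Gamma_K\theta_K\le\sup|g_K'\theta_K|^2\le C$.

**Remark 3.3 (Unconditional moments)** Suppose that the $\mu_i$ are i.i.d., that the eigenvalues of $\Gamma_{K,i}$ are at most $C$, and that W1(i) is imposed on the unconditional mean of $\Gamma_{K,i}$. Then Theorem 3.2 holds unconditionally, with $\Gamma_K$ and $\Phi_K$ replaced by their means.

To see this, note that (a3) below gives $\|\Phi_{K,i}\|\le C$. The mean squared distances of $\Gamma_K$ and $\Phi_K$ from their means are thus $O(K/N)$ and $O(1/N)$, and $K/N\to0$ by W1 and NT. The replacement therefore multiplies $v$ by $1+o_p(1)$ and changes $b_K(y)/T$ by $o_p(\|g_K(y)\|/T)=o_p(v^{1/2})$. Now apply the conditional theorem along subsequences on which both distances vanish almost surely, and use bounded convergence.

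**Example 3.4 (Assumption W3 cannot be omitted)** Take standard normal errors, $\mu_i=0$, $\mathcal Y_c=[0,1]$, $N=T$, $K=\lfloor N^{1/4}\rfloor$, and

$$m(x)=\mathbf 1\{x\notin[0,1]\},\qquad g_{Kk}(x)=\sqrt K\,\mathbf 1\{(k-1)/K<x\le k/K\}.$$

The invariant law is a mixture of $\mathcal N(0,1)$ and $\mathcal N(1,1)$. Its density is bounded above and away from zero on $[0,1]$, which has probability less than one, so W1 holds. Assumption W2 holds with $\theta_K=0$ and any $\delta$. Also $m(0)=0$ and $g_K(0)=0$, as Lee's normalization requires. Thus every hypothesis of his Theorem 3.2 is satisfied.

The same data are generated, almost surely, by $m^\dagger(x)=-\mathbf 1\{0<x\le1\}$ with all fixed effects equal to one. This function lies in the span of $g_K$ and satisfies W3. For $0<y\le1$, our Theorem 3.2 gives

$$v^{-1/2}\big(\widehat m(y)+1+b_K(y)/T\big)\to_d\mathcal N(0,1).$$

Since $m(y)=0$ and $v\to0$, the statistic in (3) tends to $-\infty$ in probability.

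## 4 Extensions

We now drop W3, so that $m$ may be any function satisfying E2 and W2. We take $\mathcal Y_c$ compact and assume that the fixed effects are bounded. This supplies the uniformity of mixing across individuals that Lee's argument takes for granted.

Without W3, regression (2) omits the variable $(1-\lambda(y_{i,t-1}))m(y_{i,t-1})$. Let $\widehat d(y)$ be the estimator (2) computed with this variable in place of $y_{i,t}$. The next result shows that $\widehat d(y)$ is the term missing from (3).

**Theorem 4.1 (Trimming term)** *Let the conditions of Theorem 3.2 other than W3 hold, with $\mathcal Y_c$ compact and $\sup_i|\mu_i|<\infty$. Then*

$$v^{-1/2}\Big(\widehat m(y)-m(y)-\widehat d(y)+\frac1Tb_K(y)\Big)\to_d\mathcal N(0,1).$$

The term $\widehat d$ is unobservable, but it can be avoided by discarding the trimmed observations before taking individual means. Put $\lambda_{i,t}=\lambda(y_{i,t-1})$ and

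$$w^*_{i,t}=\lambda_{i,t}\Big(w_{i,t}-\sum_s\lambda_{i,s}w_{i,s}\Big/\sum_s\lambda_{i,s}\Big),$$

with $0/0=0$. Define $\widehat m^*$ and $\widehat\Gamma^*_K$ by using this transformation in place of $w^0_{i,t}$. Let $\widehat\sigma^{*2}$ be the residual sum of squares divided by $\sum_{i,t}\lambda_{i,t}$. With $p_i=\pi_i(\mathcal Y_c)$ and $\gamma_i(x)=g_K(x)-\lambda(x)\mathbb Eg_K(y_{i,0})/p_i$, set

$$\Gamma_K^*=\frac1N\sum_i var\big(\gamma_i(y_{i,0})\big),\qquad \Phi_K^*=\frac1N\sum_i\frac1{p_i}\sum_{j=0}^\infty cov\big(\gamma_i(y_{i,t+j}),\lambda_{i,t}u_{i,t}\big).$$

**Theorem 4.2 (Discarding trimmed observations)** *Let the conditions of Theorem 4.1 hold, with W1(i) imposed on $\Gamma_K^*$. Then all conclusions of Theorem 3.2 hold for the starred quantities.*

Nonsingularity of $\Gamma_K^*$ excludes the constant function on $\mathcal Y_c$ from the span of the basis. This agrees with the normalization $m(0)=0$, $g_K(0)=0$ when $0\in\mathcal Y_c$.

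## 5 Concluding Remarks

Once the approximation bound holds at every observation, the limit theory of the within-group series estimator follows from the overlap of the transition densities and a few moment calculations. When the bound holds only on a compact set, trimming the basis differs from discarding observations, because the trimmed periods still enter the individual means. With bounded fixed effects, discarding those periods restores a limit theorem of the form Lee proposed. We have not revisited his bias estimator or his partially linear extension.

## Appendix A: Mathematical Proofs

### A.1 A useful lemma

**Lemma A1** *Let Assumptions E1 and E2 hold, and let $m$ be bounded. There are $C<\infty$ and $\rho<1$ such that, for every $i$ and every bounded Borel function $F$,*

$$var\Big(\frac1T\sum_{t=1}^TF(y_{i,t-1})\Big)\le\frac CT\,var\,F(y_{i,0}), \tag{a1}$$

$$\big|cov\big(F(y_{i,t+j}),u_{i,t}\big)\big|\le C\rho^j\sup|F|\qquad(j\ge0). \tag{a2}$$

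We also use the martingale central limit theorem (Billingsley, 1995, Theorem 35.12) in the following form. Suppose that each row of an array $\{X_{nk}\}$ is a martingale difference sequence, that the sum of its conditional variances converges in probability to a constant $\sigma^2>0$, and that $\sum_k\mathbb EX_{nk}^4\to0$, which implies the Lindeberg condition. Then $\sum_kX_{nk}\to_d\mathcal N(0,\sigma^2)$.

### A.2 Proof of Lemma A1

The function $\omega(s)=\int\min\{f(u),f(u+s)\}du$ is positive by E1. It is continuous because translation is continuous in $L^1$. Hence

$$\epsilon=\min\{\omega(s):|s|\le2\sup|m|\}>0.$$

The transition densities $f_x=f(\cdot-\mu_i-m(x))$ satisfy $\int\min(f_x,f_{x'})\ge\epsilon$, whatever the value of $\mu_i$. Let $G(x)=P_iF(x)$ and $S(x)$ be the mean and variance of $F$ under $f_x$. Then

$$S(x)+S(x')\ge\int\big[(F-G(x))^2+(F-G(x'))^2\big]\min(f_x,f_{x'})\ge\frac\epsilon2\big(G(x)-G(x')\big)^2.$$

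Integrating against $\pi_i\otimes\pi_i$ gives $\mathbb ES\ge(\epsilon/2)\,var\,G$, where moments are taken under $\pi_i$. By stationarity, $var\,F=\mathbb ES+var\,G$. Therefore $var\,P_iF\le\rho^2var\,F$, with $\rho^2=(1+\epsilon/2)^{-1}$.

Now iterate this inequality and use the Markov property. For any square-integrable $X$ determined by the history up to time $t$,

$$\big|cov(F(y_{i,t+j}),X)\big|=\big|cov(P_i^jF(y_{i,t}),X)\big|\le\rho^j(var\,F\cdot var\,X)^{1/2}. \tag{a3}$$

Taking $X=F(y_{i,t})$ and summing gives (a1). Taking $X=u_{i,t}$ gives (a2). ■

### A.3 Within-group estimator

**Proof of Theorem 3.2** Since $m$ is bounded, Lemma A1 applies, and (a2) gives the absolute convergence of $\Phi_K$. Write $\bar{\mathbb E}w_i=N^{-1}\sum_i\mathbb Ew_i$, and put

$$z_{i,t}=\Gamma_K^{-1/2}(g_{i,t}-\mathbb Eg_{i,t}),\qquad a=\frac{\Gamma_K^{-1/2}g_K(y)}{\|\Gamma_K^{-1/2}g_K(y)\|},\qquad h_{i,t}=a'z_{i,t}.$$

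Then $\bar{\mathbb E}z_{i,t}z_{i,t}'=I_K$ and $\bar{\mathbb E}h_{i,t}^2=1$. By W1 and NT, we have $\|z_{i,t}\|\le\xi:=C\zeta_0(K)\sqrt K$ and

$$K\le\xi^2=o(T),\qquad \sqrt n\asymp T. \tag{a4}$$

Let $r=\lambda m-g_K'\theta_K$ and $r_{i,t}=r(y_{i,t-1})$, so that $\sup|r|=O(K^{-\delta})$. By W3,

$$y_{i,t}=g_{i,t}'\theta_K+r_{i,t}+\mu_i+u_{i,t}.$$

In terms of $\Delta=\sqrt n\,\Gamma_K^{1/2}(\widehat\theta_K-\theta_K)$, the normal equations read

$$Q\Delta=M-B+R, \tag{a5}$$

where

$$Q=\frac1n\sum_{i,t}z^0_{i,t}z^{0\prime}_{i,t},\quad M=\frac1{\sqrt n}\sum_{i,t}z_{i,t}u_{i,t},\quad B=\frac{\sqrt n}N\sum_i\bar z_i\bar u_i,\quad R=\frac1{\sqrt n}\sum_{i,t}z^0_{i,t}r_{i,t}.$$

*[Step 1: design matrix]* We have $Q-I_K=D-H$, where

$$D=\frac1n\sum_{i,t}\big(z_{i,t}z_{i,t}'-\mathbb Ez_{i,t}z_{i,t}'\big),\qquad H=\frac1N\sum_i\bar z_i\bar z_i'.$$

Apply (a1) coordinate by coordinate, using independence across $i$ for $D$. This gives

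$$\bar{\mathbb E}\|\bar z_i\|^2\le\frac{CK}T,\qquad \bar{\mathbb E}\bar h_i^2\le\frac CT, \tag{a6}$$

$$\mathbb E\|D\|^2\le\frac Cn\bar{\mathbb E}\|z_{i,1}\|^4\le\frac{C\xi^2K}n,\qquad \mathbb E\|Da\|^2\le\frac Cn\bar{\mathbb E}\big[h_{i,1}^2\|z_{i,1}\|^2\big]\le\frac{C\xi^2}n.$$

By (a6) and the Cauchy–Schwarz inequality, $\mathbb E\|H\|\le CK/T$ and $\mathbb E\|Ha\|\le C\sqrt K/T$. Hence, by (a4),

$$\|Q-I_K\|=o_p(1),\qquad \|(Q-I_K)a\|=O_p(\xi/T). \tag{a7}$$

*[Step 2: linearization]* The summands of $M$ are orthogonal, so $\mathbb E\|M\|^2=\sigma^2K$. From (a6) and $\mathbb E\bar u_i^2=\sigma^2/T$, we get $\mathbb E\|B\|\le C\sqrt K$. For every unit vector $c$, the Cauchy–Schwarz inequality gives $(c'R)^2\le c'Qc\sum_{i,t}r_{i,t}^2$, so that $\|R\|=O_p(\sqrt nK^{-\delta})$. Thus (a5) and (a7) imply

$$\|\Delta\|=O_p\big(\sqrt K+\sqrt nK^{-\delta}\big). \tag{a8}$$

From here on we use $\sqrt nK^{-\delta}\to0$. Then $a'R=o_p(1)$, and $a'(Q-I_K)\Delta=O_p(\xi\sqrt K/T)=o_p(1)$. Multiplying (a5) by $a'$ yields

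$$a'\Delta=a'M-a'B+o_p(1).$$

*[Step 3: normal limit]* Order the pairs $(i,t)$ lexicographically. The variables $h_{i,t}u_{i,t}/\sqrt n$ are martingale differences for the filtration generated by all initial values and the successive errors. Their conditional variances sum to $\sigma^2(1+a'Da)\to_p\sigma^2$. Their fourth moments sum to at most $C\xi^2/n\to0$. Hence $a'M\to_d\mathcal N(0,\sigma^2)$.

*[Step 4: bias]* By independence across $i$, (a6), $|\bar h_i|\le\xi$ and $\mathbb E\bar u_i^4\le C/T^2$,

$$var(a'B)\le T\,\bar{\mathbb E}[\bar h_i^2\bar u_i^2]\le T\big(\xi^2\bar{\mathbb E}\bar h_i^2\big)^{1/2}\big(\bar{\mathbb E}\bar u_i^4\big)^{1/2}\le\frac{C\xi}{\sqrt T}\to0.$$

For $j\ge1$, let $\phi_j=\bar{\mathbb E}[h_{i,1+j}u_{i,1}]$. Then $\sum_{j\ge1}\phi_j=a'\Gamma_K^{-1/2}\Phi_K$, and $|\phi_j|\le C\xi\rho^{j-1}$ by (a2). Since $\mathbb Eh_{i,t}u_{i,s}=0$ for $s\ge t$, stationarity gives

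$$\mathbb E\,a'B=\sqrt{\frac NT}\sum_{j=1}^{T-1}\Big(1-\frac jT\Big)\phi_j=\sqrt{\frac NT}\,a'\Gamma_K^{-1/2}\Phi_K+O(\xi/T).$$

The statistic in (3) equals

$$\frac1\sigma\Big(a'\Delta+\sqrt{\frac NT}\,a'\Gamma_K^{-1/2}\Phi_K\Big)-\frac{\sqrt n\,r(y)}{\sigma\|\Gamma_K^{-1/2}g_K(y)\|}.$$

By Steps 2 and 4, the first term is $a'M/\sigma+o_p(1)$. The second is $O(\sqrt nK^{-\delta})=o(1)$. Step 3 now proves (3).

*[Step 5: estimated variance]* Since $\widehat\Gamma_K=\Gamma_K^{1/2}Q\Gamma_K^{1/2}$, the estimated variance divided by $v$ is $(\widehat\sigma^2/\sigma^2)\,a'Q^{-1}a$. By (a7), $a'Q^{-1}a\to_p1$. The residuals are

$$u_{i,t}-\bar u_i+r^0_{i,t}-z^{0\prime}_{i,t}\Delta/\sqrt n.$$

The last three terms have sample mean squares $O_p(1/T)$, $O(K^{-2\delta})$ and $\Delta'Q\Delta/n=o_p(1)$. The triangle inequality and the law of large numbers for $u_{i,t}^2$ give $\widehat\sigma^2\to_p\sigma^2$. ■

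**Proof of Theorem 3.1** Let $\ell$ be the diameter of $\mathcal Y_c$. No translate of $\mathcal Y_c$ meets both $(-\infty,0)$ and $(\ell,\infty)$. Hence $p_i=\pi_i(\mathcal Y_c)$ satisfies

$$1-p_i\ge\min\{\mathbb P(u_{i,t}<0),\mathbb P(u_{i,t}>\ell)\}>0.$$

If $F$ vanishes off $\mathcal Y_c$, then $(\int Fd\pi_i)^2\le p_i\int F^2d\pi_i$, and therefore

$$\int F^2d\pi_i\le C\,var\,F(y_{i,0}). \tag{a9}$$

It follows that $\int_{\mathcal Y_c}(\widehat m-m)^2d\bar\pi\le C\|\Delta\|^2/n+2\sup r^2$. Now apply (a8), which uses neither the condition on $g_K(y)$ nor $\sqrt nK^{-\delta}\to0$. ■

## Appendix B: Proofs of the Extensions

Throughout this appendix, $e_{i,t}=\lambda_{i,t}u_{i,t}$.

**Lemma B1** *Let Assumptions E1 and E2 hold, let $\sup_i|\mu_i|<\infty$, and let $\mathcal Y_c$ be compact with positive Lebesgue measure. Then:*

*(i) Inequality (a1) holds for bounded $F$ that are constant off $\mathcal Y_c$.*

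*(ii) Inequality (a2) holds, and it also holds with $e_{i,t}$ in place of $u_{i,t}$.*

*(iii) $\inf_ip_i>0$ and $\mathbb E(\bar\lambda_i-p_i)^4\le C/T^2$.*

**Proof** Let $V_j(x)$ be the total mass of $|P_i^j(x,\cdot)-\pi_i|$. We first show, by the argument of Hairer and Mattingly (2011), that for some $\rho<1$ and all $i$,

$$\int|x|\,\pi_i(dx)\le C,\qquad V_j(x)\le C\rho^j(1+|x|). \tag{b1}$$

With $c_2=c_0+\sup_i|\mu_i|+\mathbb E|u_{i,t}|$, we have $\int|x'|P_i(x,dx')\le c_1|x|+c_2$. Invariance and Jensen's inequality give, for every $k>0$,

$$\int\min(|x|,k)\,d\pi_i\le\int\min\Big(c_1^j|x|+\frac{c_2}{1-c_1},\,k\Big)d\pi_i.$$

Letting $j\to\infty$ and then $k\to\infty$ proves the first bound.

For the second, put $\bar s=4c_2/(1-c_1)$. Since $m$ is bounded on $[-\bar s,\bar s]$, transition densities from this interval overlap by at least some $\epsilon>0$, as in Section A.2. Let $L=4c_2/\epsilon$ and

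$$W(x,x')=\mathbf 1\{x\ne x'\}(L+|x|+|x'|).$$

Run two copies of the chain, coupling each transition maximally. From states $x\neq x'$ with $s=|x|+|x'|$, the expected value of $W$ after one step is at most

$$\begin{cases}(1-\epsilon)L+c_1s+2c_2=(1-\epsilon/2)L+c_1s,& s\le\bar s,\\[2pt] L+c_1s+2c_2\le L+(1+c_1)s/2,& s>\bar s.\end{cases}$$

Both bounds are at most $\rho(L+s)$ for a fixed $\rho<1$. Start one copy at $x$ and the other from $\pi_i$. The probability that they differ after $j$ steps is then at most $\rho^j(L+|x|+C)/L$, which proves (b1).

(i) After subtracting a constant, we may assume that $F$ vanishes off $\mathcal Y_c$. As in Ibragimov's (1962) covariance inequality, the Cauchy–Schwarz inequality gives

$$\Big(P_i^jF(x)-\int Fd\pi_i\Big)^2\le V_j(x)\Big(P_i^j(F^2)(x)+\int F^2d\pi_i\Big).$$

On $\mathcal Y_c$ we have $V_j\le C\rho^j$. Integrating over $\mathcal Y_c$ and using Cauchy–Schwarz again,

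$$\big|cov(F(y_{i,0}),F(y_{i,j}))\big|\le C\rho^{j/2}\int F^2d\pi_i.$$

Now use (a9), whose proof did not require $m$ to be bounded, and sum over $j$.

(ii) Both $u_{i,t}$ and $e_{i,t}$ have mean zero. Conditioning on the history up to time $t$ bounds either covariance by $\sup|F|\cdot\mathbb E[|u_{i,t}|V_j(y_{i,t})]$. By (1), E2 and (b1), $\mathbb E|u_{i,t}y_{i,t}|\le C$, so this expectation is at most $C\rho^j$.

(iii) By (b1), a fixed compact interval has $\pi_i$-probability at least $1/2$ for every $i$. On this interval, $\mu_i+m(x)$ stays in a fixed compact set. The function $s\mapsto\mathbb P(s+u_{i,t}\in\mathcal Y_c)$ is continuous and positive, so invariance gives $\inf_ip_i>0$.

For $t_1\le\dots\le t_4$, apply the Markov property and $\int V_jd\pi_i\le C\rho^j$ across the first gap and, separately, across the last gap. This gives

$$\Big|\mathbb E\prod_{k=1}^4(\lambda_{i,t_k}-p_i)\Big|\le C\min\{\rho^{t_2-t_1},\rho^{t_4-t_3}\}\le C\rho^{(t_2-t_1)/2}\rho^{(t_4-t_3)/2}.$$

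The sum over all such quadruples is $O(T^2)$, which proves the moment bound. ■

**Proof of Theorem 4.1** Each $\pi_i$ has a density, so W1(i) forces $\mathcal Y_c$ to have positive measure. By linearity, $\widehat m-\widehat d$ is the estimator (2) for the response $g_{i,t}'\theta_K+r_{i,t}+\mu_i+u_{i,t}$. Its normal equations are (a5). Steps 1–4 used the boundedness of $m$ only through (a1) and (a2), and only for functions that are constant off $\mathcal Y_c$. Lemma B1 supplies these inequalities, so those steps apply unchanged. ■

**Proof of Theorem 4.2** Lemma B1 applies as before. By part (iii), for every $\eta>0$,

$$\mathbb P\Big(\max_i|\bar\lambda_i-p_i|>\eta\Big)\le\frac{CN}{T^2\eta^4}\to0.$$

Hence $\max_i|1/\bar\lambda_i-1/p_i|=o_p(1)$ and $\max_i1/\bar\lambda_i=O_p(1)$.

Redefine $z_{i,t}=(\Gamma_K^*)^{-1/2}\gamma_i(y_{i,t-1})$, and define $a$, $h_{i,t}$ and $\Delta$ with the starred quantities. The vectors $z_{i,t}$ have mean zero and vanish when $\lambda_{i,t}=0$. They satisfy $\bar{\mathbb E}z_{i,t}z_{i,t}'=I_K$ and $\|z_{i,t}\|\le\xi$, and $z^*_{i,t}=z_{i,t}-\lambda_{i,t}\bar z_i/\bar\lambda_i$.

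On the retained observations, $m=g_K'\theta_K+r$. The normal equations are therefore (a5), with $z^*$ in place of $z^0$, the same formulas for $D$ and $M$, and

$$H=\frac1N\sum_i\frac{\bar z_i\bar z_i'}{\bar\lambda_i},\qquad B=\frac{\sqrt n}N\sum_i\frac{\bar z_i\bar e_i}{\bar\lambda_i}.$$

The $e_{i,t}$ are martingale differences, so $\mathbb E\bar e_i^2\le\sigma^2/T$. Burkholder's inequality $\mathbb E(\sum_te_{i,t})^4\le C\,\mathbb E(\sum_te_{i,t}^2)^2$ (Hall and Heyde, 1980, Theorem 2.10) gives $\mathbb E\bar e_i^4\le C/T^2$. After factoring out $\max_i1/\bar\lambda_i$, the orders in probability of $\|H\|$, $\|Ha\|$ and $\|B\|$ are as before. Thus Steps 1–3 hold.

Replacing $\bar\lambda_i$ by $p_i$ changes $a'B$ by at most

$$\max_i\Big|\frac1{\bar\lambda_i}-\frac1{p_i}\Big|\cdot\frac{\sqrt n}N\sum_i|\bar h_i\bar e_i|=o_p(1)\,O_p(1).$$

Step 4 then applies with $e_{i,t}/p_i$ in place of $u_{i,t}$, and it produces $\Phi_K^*$. This series converges absolutely by Lemma B1(ii).

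Finally, the residuals are

$$e_{i,t}-\lambda_{i,t}\bar e_i/\bar\lambda_i+r^*_{i,t}-z^{*\prime}_{i,t}\Delta/\sqrt n.$$

As in Step 5, the last three terms have sample mean squares $o_p(1)$. The average $n^{-1}\sum_{i,t}\lambda_{i,t}(u_{i,t}^2-\sigma^2)$ has mean square $O(1/n)$, and $n^{-1}\sum_{i,t}\lambda_{i,t}$ is bounded away from zero with probability tending to one. Hence $\widehat\sigma^{*2}\to_p\sigma^2$, and Step 5 completes the proof. ■

## References

Alvarez, J., and M. Arellano (2003). The time series and cross-section asymptotics of dynamic panel data estimators, *Econometrica*, 71, 1121-1159.

Billingsley, P. (1995). *Probability and Measure*, 3rd ed., New York: Wiley.

Chen, X., and T.M. Christensen (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions, *Journal of Econometrics*, 188, 447-465.

Cohen, J.E., Y. Iwasa, G. Rautu, M.B. Ruskai, E. Seneta, and G. Zbaganu (1993). Relative entropy under mappings by stochastic matrices, *Linear Algebra and its Applications*, 179, 211-235.

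Dobrushin, R.L. (1956). Central limit theorem for nonstationary Markov chains I, *Theory of Probability and Its Applications*, 1, 65-80.

Galvao, A.F., and K. Kato (2014). Estimation and inference for linear panel data models under misspecification when both $n$ and $T$ are large, *Journal of Business & Economic Statistics*, 32, 285-309.

Hahn, J., and G. Kuersteiner (2002). Asymptotically unbiased inference for a dynamic panel model with fixed effects when both $n$ and $T$ are large, *Econometrica*, 70, 1639-1657.

Hairer, M., and J.C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains, in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Basel: Birkhäuser, 109-117.

Hall, P., and C.C. Heyde (1980). *Martingale Limit Theory and Its Application*, New York: Academic Press.

Ibragimov, I.A. (1962). Some limit theorems for stationary processes, *Theory of Probability and Its Applications*, 7, 349-382.

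Lee, Y. (2005). Nonparametric estimation of dynamic panel models, *mimeo*, Yale University, version of December 15.

Lee, Y. (2014). Nonparametric estimation of dynamic panel models with fixed effects, *Econometric Theory*, 30, 1315-1347.

Newey, W.K. (1997). Convergence rates and asymptotic normality for series estimators, *Journal of Econometrics*, 79, 147-168.

Nickell, S. (1981). Biases in dynamic models with fixed effects, *Econometrica*, 49, 1417-1426.

Polyanskiy, Y., and Y. Wu (2016). Dissipation of information in channels with input constraints, *IEEE Transactions on Information Theory*, 62, 35-55.

Su, L., and Y. Zhang (2013). Nonparametric dynamic panel data models with interactive fixed effects: Sieve estimation and specification testing, *working paper*, Singapore Management University.
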